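# On Latency Optimal Storage Codes in Dense Geo-Distributed Networks and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a geo-distributed data store, each of $n$ nodes holds one file's worth of data and may request any of $k$ files. Acharya, Kumar and Cadambe posed the problem of minimizing average latency among codes that have the least possible worst-case latency at every node. We study it for dense networks whose round-trip times are locally Euclidean, such as random nodes on a sphere with $\log n\ll k\ll n$. All results are asymptotic in this regime.

We show that worst-case optimal codes, linear or not, give rise to packings of space by intersections of unit balls. In two dimensions, the largest fraction of requests that such codes can serve within $t$ times the optimal worst-case latency is exactly $(\pi/\sqrt{12})\,t^2$ for every $t<0.79$. This determines the optimal median. The optimum is attained by replicating each file on a hexagonal lattice and storing MDS parities on the remaining nodes. The average latency of this code is within $0.63\%$ of the best among worst-case optimal codes. In dimension $d$, the optimal fraction is $(\delta_d+O(t))\,t^d$ as $t\to0$, where $\delta_d$ is the sphere packing density.

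## I. Introduction

A storage service with users in many regions must keep its data close to all of them. When no node can hold the whole library, some requests travel to other nodes, and the delay is governed by the round-trip times (RTTs) between nodes. Coding across files can reduce this delay [5].

Acharya, Kumar and Cadambe [1] formalized the problem with two metrics, the worst-case latency at each node and the average latency of the system. An MDS code always minimizes the first, because each node can decode everything from its $k$ nearest nodes. They proved a counting lower bound on the second, and showed that an uncoded scheme meets both bounds exactly when an associated graph is $k$-colorable. For all other networks, they left open how to minimize average latency subject to worst-case optimality. Two examples indicate the structure of this problem.

**Example 1.** Take the four-node ring $A,B,C,D$ of [1], storing $W_1$, $W_2$, $W_3$ and $W_1\oplus W_2\oplus W_3$. Each node decodes all three files from itself and its two neighbors. The file $W_1$ has two minimal recovery sets, $\{A\}$ and $\{B,C,D\}$. Nodes $A,B,D$ reach the first and node $C$ reaches the second. No node reaches both, since three symbols that determine three files cannot contain a repetition. The recovery sets of a file thus divide the nodes into disjoint service regions.

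**Example 2.** Spread many nodes evenly over the plane, so that a unit disc contains $k$ of them. In a worst-case optimal code, two uncoded copies of a file must be essentially at distance at least $2$, so they are centers of a disc packing. Placing every file on a translate of the hexagonal packing uses a fraction $\pi/\sqrt{12}\approx0.907$ of the nodes. If the other nodes store MDS parities, every unit disc still decodes everything.

A general code need not store any file uncoded, so the packing argument of Example 2 does not apply to it. This paper shows that a packing constraint nevertheless binds all codes. It holds for nonlinear codes and any sub-packetization, and even if worst-case optimality is required only asymptotically. On dense two-dimensional networks, it implies that the code of Example 2 has the optimal latency distribution over the fastest $56\%$ of requests. It also places the optimal average latency between $0.6933$ and $0.6978$ times the worst-case latency. The bound of [1] gives $2/3$.

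Among later works, [2] studies worst-case optimal codes of low average latency, and [3] treats nonuniform demands. Pathegama and Cadambe [4] prove that minimizing average latency is NP-hard and identify networks, including trees, on which the counting bound is met. They ask for tighter bounds on large networks where coding helps. Altman, Avrachenkov and Goseling [6] compare random coded and uncoded placement in the plane for a client that wants all the data. Keeping copies of a file apart is a known principle in uncoded geographic caching [7], and our construction is a simple variant of the coloring-based codes of [1]. The main contribution here is the converse. Its geometric part builds on methods of Fejes Tóth [9] and of Cohn and Elkies [11].

Section II describes the model. Section III states the packing bound and the main theorems, and Section IV constructs the codes. Section V applies the results to a worldwide network, and Section VI lists what remains open. Proofs are in the Appendix.

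## II. System Model and Problem Formulation

A network has $n$ nodes and symmetric RTTs $\tau(u,v)\ge0$ with $\tau(u,u)=0$. The files $W_1,\dots,W_k$, $k\le n$, are independent and uniform on a finite alphabet $\Sigma$ with at least two letters. A *code* $\mathcal C$ stores at each node $v$ an arbitrary $\Sigma$-valued function $X_v$ of the files, so that all nodes together determine all files. Taking $\Sigma=\mathbb F^\alpha$ includes the linear codes of [1] with any sub-packetization $\alpha$.

### A. Latency Metrics

A *request* is a pair $(i,j)$ of a node and a file index. Its latency $l^{(i)}_j$ is the least $l$ such that $W_j$ is a function of $(X_v:\tau(v,i)\le l)$.

Let $0=\lambda^{(i)}_0\le\lambda^{(i)}_1\le\cdots$ be the sorted RTTs to node $i$, and write $\lambda^{(i)}=\lambda^{(i)}_{k-1}$. Decoding $m$ files requires $m$ nodes, so the $m$th smallest latency at $i$ is at least $\lambda^{(i)}_{m-1}$. This is the *counting bound* of [1]. A code is *worst-case optimal* if $l_j^{(i)}\le\lambda^{(i)}$ for all $i,j$. Define

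$$
F_{\mathcal C}(t)=\frac{\#\{(i,j):l_j^{(i)}\le t\lambda^{(i)}\}}{nk},
\qquad
\bar L(\mathcal C)=\frac{\frac1{nk}\sum_{i,j}l_j^{(i)}}{\frac1n\sum_i\lambda^{(i)}}.
$$

Thus $F_{\mathcal C}$ is the distribution function of the normalized latency $l_j^{(i)}/\lambda^{(i)}$. The numerator of $\bar L$ is the average latency of [1], and its denominator does not depend on the code.

**Definition 1.** A sequence of codes on a sequence of networks is *asymptotically worst-case optimal* if $F_{\mathcal C}(t)\to1$ for every $t>1$. The alphabet may vary along the sequence.

### B. Dense Networks

Let $B(x,r)$ denote a closed ball in $\mathbb R^d$, and let $|\cdot|$ denote volume. Put $B=B(0,1)$, $\omega=|B|$ and $Q_T=[0,T]^d$. Let $\delta_d$ be the largest density of a packing of $\mathbb R^d$ by equal balls. In particular, $\delta_2=\pi/\sqrt{12}$.

**Definition 2.** A *$(T,\epsilon)$-chart* consists of a set $U$ of nodes, a scale $R>0$ and a map $p:U\to Q_T$ satisfying the conditions below. The *depth* of $u\in U$ is the distance from $p(u)$ to the boundary of $Q_T$.

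- (C1) $\big|\tau(u,v)/R-\|p(u)-p(v)\|\big|\le\epsilon$ for all $u,v\in U$.
- (C2) The number of nodes mapped into any axis-parallel box $A\subseteq Q_T$ is within $\epsilon k$ of $k|A|/\omega$.
- (C3) $\tau(u,v)\ge R\cdot\operatorname{depth}(u)/2$ for all $u\in U$ and $v\notin U$.

**Definition 3.** A sequence of networks with $k\to\infty$ is *dense of dimension $d$* if:

- there is a constant $\Gamma$ such that $0<\lambda^{(i)}\le\Gamma\lambda^{(i')}$ for all nodes $i,i'$ of each network;
- for every integer $T\ge1$ and $\epsilon>0$, all but finitely many of the networks have disjoint $(T,\epsilon)$-charts covering at least $(1-\epsilon)n$ nodes.

**Proposition 1.** Draw $n$ nodes independently from a continuous positive density on a closed connected $d$-dimensional Riemannian manifold, and let $\tau$ be geodesic distance. If $k/\log n\to\infty$ and $k/n\to0$, the sequence is almost surely dense of dimension $d$.

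*Proof.* See Appendix A. ∎

**Remark 1.** Fix $T$ and let $\epsilon\to0$. By (C2), the positions $p(u)$, each given mass $\omega/k$, converge weakly to Lebesgue measure on $Q_T$. A ball of radius $r$ in $Q_T$ contains $(r^d+o(1))k$ of them, uniformly over balls. For a node $i$ of depth at least $3$, all nodes at RTT less than $3R/2$ lie in $U$, and hence $\lambda^{(i)}=(1+o(1))R$.

On dense networks, the counting bound therefore reads $F_{\mathcal C}(t)\le t^d+o(1)$ and $\bar L(\mathcal C)\ge d/(d+1)-o(1)$.

## III. Main Result

The clients that can reach a recovery set $S$ in unit time form an intersection of unit balls. Such sets have been studied in convex geometry [8].

**Definition 4.** A *ball-convex body* is a set $K=\bigcap_{z\in S}B(z,1)$ with nonempty interior, where $S\subset\mathbb R^d$ is nonempty and compact. For $x\in K$, put

$$\phi_K(x)=\operatorname{dist}(x,\partial K)=1-\max_{z\in S}\|x-z\|.$$

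A *packing* is a finite family of such bodies with disjoint interiors. For a nonincreasing function $\chi:[0,\infty)\to[0,1]$, define

$$
V_T(\chi)=\sup_{\text{packings in }Q_T}\ \sum_K\int_K\chi(1-\phi_K),
\qquad
V(\chi)=\limsup_{T\to\infty}\frac{V_T(\chi)}{T^d}.
$$

Write $\Phi_d(t)$ for $V(\chi)$ when $\chi$ is the indicator of $[0,t]$. Write $\Psi_d$ for $V(\chi)$ when $\chi(s)=(1-s)_+$, so that the integrand is $\phi_K$.

**Proposition 2 (Packing Bound).** On a dense sequence of dimension $d$, every asymptotically worst-case optimal sequence of codes satisfies

$$\limsup F_{\mathcal C}(t)\le\Phi_d(t')\quad(0\le t<t'<1),\qquad \liminf\bar L(\mathcal C)\ge1-\Psi_d.$$

*Proof.* See Appendix B. ∎

Ball-convex bodies come in all small sizes and can fill almost all of space. Bounds for packings of equal balls therefore do not apply directly. The next two propositions limit what this extra freedom can achieve.

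**Proposition 3.** For $0\le t\le0.79$, we have $\Phi_2(t)\le\delta_2t^2$. Moreover,

$$\Psi_2\le\sigma:=\frac{4/3+\ln3+2\pi/3}{\sqrt{12}}-1=0.30664\ldots$$

*Proof.* See Appendix C. ∎

**Proposition 4.**

1. For every $d$ and $0\le t<1$, we have $\Phi_d(t)\le\delta_dt^d/(1-t)^d$.
2. For $d\in\{8,24\}$, there is $t_d>0$ such that $\Phi_d(t)\le\delta_dt^d$ for $0\le t\le t_d$.
3. $(d+1)\Psi_d\to0$ as $d\to\infty$.

*Proof.* See Appendix D. ∎

**Theorem III.1 (Two Dimensions).** On any dense sequence of dimension $2$, every asymptotically worst-case optimal sequence of codes satisfies

$$\limsup F_{\mathcal C}(t)\le\frac{\pi}{\sqrt{12}}\,t^2\quad(0\le t<0.79),\qquad\liminf\bar L(\mathcal C)\ge1-\sigma=0.69335\ldots$$

There is also a single sequence of scalar linear, exactly worst-case optimal codes with

$$\lim F_{\mathcal C}(t)=\frac{\pi}{\sqrt{12}}\,t^2\quad(0\le t<0.79),\qquad\limsup\bar L(\mathcal C)\le1-\frac{\pi}{6\sqrt3}=0.69770\ldots$$

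In particular, the least asymptotic median of the normalized latency among worst-case optimal codes is $(\sqrt3/\pi)^{1/2}=0.7425\ldots$

*Proof.* Combine Propositions 2 and 3 and let $t'\downarrow t$. The codes are those of Proposition 5 below. The median solves $\delta_2t^2=1/2$. ∎

**Theorem III.2 (General Dimension).** Consider asymptotically worst-case optimal codes on any dense sequence of dimension $d$. Let $F^*(t)$ be the supremum of $\limsup F_{\mathcal C}(t)$ over such code sequences, and let $L^*$ be the infimum of $\liminf\bar L(\mathcal C)$.

1. For $0\le t<1$, we have $\delta_dt^d\le F^*(t)\le\delta_dt^d/(1-t)^d$. Hence $\lim_{t\downarrow0}F^*(t)/t^d=\delta_d$.
2. For $d\in\{8,24\}$, we have $F^*(t)=\delta_dt^d$ for $0\le t<t_d$.
3. We have $1-c_d/(d+1)\le L^*\le1-\delta_d/(d+1)$, where $c_d$ depends only on $d$ and tends to $0$ as $d\to\infty$.

*Proof.* Combine Propositions 2, 4 and 5, with $c_d=(d+1)\Psi_d$. ∎

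By the first part, determining the optimal latency distribution in dimension $d$ would determine the sphere packing density in that dimension. The third part concerns the gap $1/(d+1)$ between the counting bound and the value $1$ that any MDS code guarantees. In high dimension, worst-case optimal codes can recover only a vanishing share of this gap.

## IV. Coded Storage Schemes from Sphere Packings

For each node, fix a set of $k$ nearest nodes that includes the node itself. Call a coloring of *some* of the nodes with colors $1,\dots,k$ *proper* if none of these sets repeats a color. This is a partial vertex coloring of the extended graph of [1].

### A. Encoding

Fix a proper partial coloring and a systematic $[n+k,k]$ MDS code, for instance a Reed–Solomon code over a field with at least $n+k$ elements.

- A node of color $j$ stores $W_j$.
- The uncolored nodes store distinct parity symbols.

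The $k$ nearest nodes of any node hold $k$ distinct coordinates of the MDS code. The resulting code is therefore worst-case optimal.

### B. Choice of the Coloring

Within each chart, we place every color on a translate of a nearly optimal sphere packing, and we spread the translates evenly. We call the result a *packing code*.

**Proposition 5.** Every dense sequence of dimension $d$ has scalar linear worst-case optimal codes with

$$\liminf F_{\mathcal C}(t)\ge\delta_dt^d\quad(0\le t\le1),\qquad\limsup\bar L(\mathcal C)\le1-\frac{\delta_d}{d+1}.$$

*Proof.* See Appendix E. ∎

## V. Application to a Worldwide Storage System

Place nodes on a sphere as in Proposition 1, with RTT proportional to great-circle distance. The limits in Table I do not depend on the density from which the nodes are drawn. The packing code uses parities on about $9.3\%$ of the nodes.

**Table I.** Asymptotic normalized latency of worst-case optimal codes in dimension 2.

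| | Median | Average |
|---|---|---|
| Counting bound [1] | $\ge0.7071$ | $\ge0.6666$ |
| Converse of Theorem III.1 | $\ge0.7425\ldots$ | $\ge0.6933$ |
| Packing code | $0.7425\ldots$ | $\le0.6978$ |
| MDS parities at all nodes | $1$ | $1$ |

Most of the distance from the counting bound is caused by the worst-case requirement.

**Corollary 1.** On any dense sequence of dimension $2$, there are codes, not worst-case optimal, with $\limsup\bar L\le0.6686$. Hence worst-case optimality asymptotically raises the least average latency by at least $3.7\%$.

*Proof.* See Appendix F. ∎

## VI. Conclusion and Future Work

On dense networks, worst-case optimality imposes a packing constraint on every storage code. In dimension two, this constraint determines the optimal latency distribution for $t<0.79$ and the optimal average latency to within $0.63\%$.

The exact optimal average remains open. Small ball-convex bodies fit into the holes of the hexagonal packing, and we do not know how many of them a code can realize. Also open are the range $0.79\le t<1$, exactness for small $t$ in dimension three, and convergence rates, which our compactness argument does not provide.

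## Appendix

### A. Proof of Proposition 1

Fix $T$ and $\epsilon$, and let $\theta>0$ be small in terms of them. Using normal coordinates, choose finitely many disjoint coordinate cubes of total probability at least $1-\theta$. We may require that, on each cube, the coordinates distort geodesic distance by a factor within $1\pm\theta$, and that the density in coordinates is within a factor $1\pm\theta$ of a constant $f_0$.

In such a cube, put $R=(k/(nf_0\omega))^{1/d}$, which tends to $0$. Cut the cube into smaller cubes of side $TR$, discarding a remainder of probability $o(1)$. Rescale each smaller cube to $Q_T$. Condition (C1) holds by the distortion bound. Condition (C3) holds because a geodesic leaving a cube crosses its boundary.

Subdivide $Q_T$ by a fixed fine grid. The expected number of nodes in a grid cell $A$ is $(1\pm\theta)k|A|/\omega$. By the Chernoff bound, with probability $1-O(ne^{-ck})$ for some $c>0$, all these counts in all charts are within a factor $1\pm\theta$ of their means. Approximating boxes from inside and outside by grid cells gives (C2). Summing the counts shows that the charts cover $(1-\epsilon)n$ nodes.

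Finally, a geodesic ball of small radius $r$ has probability $\Theta(r^d)$, uniformly in its center. The Chernoff bound thus gives $\lambda^{(i)}=\Theta((k/n)^{1/d})$ for all $i$, with failure probability of the same form. These probabilities are summable. The Borel–Cantelli lemma, applied for each $T$ and rational $\epsilon$, completes the proof. ∎

### B. Proof of Proposition 2

Measure entropy in units of $\log\#\Sigma$. The *redundancy* of a node set $A$ is $\Delta(A)=\#A-H(X_A)$. It is nonnegative and nondecreasing in $A$. We use the following form of a standard common-information inequality.

**Lemma 1.** For node sets $A,A'$ and any function $Y$ of the files,

$$H(Y\mid X_{A\cap A'})\le H(Y\mid X_A)+H(Y\mid X_{A'})+\Delta(A\cup A').$$

*Proof.* Submodularity and monotonicity give

$$H(Y,X_{A\cap A'})\le H(Y,X_A)+H(Y,X_{A'})-H(X_{A\cup A'}).$$

Subtract $H(X_{A\cap A'})$. Then use $H(X_A)-H(X_{A\cap A'})\le\#(A\setminus A')$ and $H(X_{A'})\le\#A'$. ∎

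For the rest of this appendix, let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, nonincreasing and zero on $[1,\infty)$.

**Lemma 2.** Fix an integer $T>12$. Consider a sequence of networks, each with a code and a $(T,\epsilon)$-chart $U$, where $\epsilon\to0$. Call a request *slow* if $l_j^{(i)}>(1+\epsilon)\lambda^{(i)}$. If at most $\epsilon k^2$ requests from $U$ are slow, then

$$\limsup\ \frac{\omega}{k^2}\sum_{\substack{i\in U\\ \operatorname{depth}(i)\ge6}}\ \sum_{j=1}^k\chi\big(l_j^{(i)}/\lambda^{(i)}\big)\le V_T(\chi).\tag{1}$$

*Proof.* Pass to a subsequence along which the left side converges to its limit superior. Put $Q'=[4,T-4]^d$ and $Q''=[6,T-6]^d$.

A *figure* is a finite, possibly empty, union of half-open dyadic cubes in $Q_T$. The figures form a countable family closed under finite intersections. We identify a figure with the set of nodes that $p$ maps into it. A figure is *visible from $x$* if its closure lies in the open unit ball about $x$.

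*Step 1: A fixed figure $A$ visible from some $x\in Q'$ has $\Delta(A)=o(k)$.*

Fix $0<\theta<1$. The ball $B(x,\theta)$ contains $(\theta^d+o(1))k$ nodes, so one of them, say $i$, has only $o(k)$ slow requests. Let $Z$ be the set of nodes mapped into $B(x,1+2\theta)$. By Remark 1, $Z$ eventually contains all nodes within RTT $(1+\epsilon)\lambda^{(i)}$ of $i$. Thus $X_Z$ determines $k-o(k)$ files, and

$$\Delta(A)\le\Delta(Z)\le\big((1+2\theta)^d-1+o(1)\big)k.$$

Now let $\theta\to0$.

*Step 2: Limiting recovery patterns.*

A *pattern* is a set of figures. The space of patterns, with the product topology, is compact and metrizable. Let $\mathcal P_j$ consist of the figures $A$ for which $X_A$ determines $W_j$. Along a further subsequence, the empirical distribution of $\mathcal P_1,\dots,\mathcal P_k$ converges weakly to a probability measure $\mu$.

For a pattern $\mathcal P$, let $\mathcal D(\mathcal P)$ be the smallest family containing $\mathcal P$ and closed under the following rule: if two members are visible from a common point of $Q'$, then their intersection is a member. We claim that

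$$\emptyset\notin\mathcal D(\mathcal P)\quad\text{for $\mu$-almost every }\mathcal P.\tag{2}$$

A derivation of $\emptyset$ by this rule is a finite binary tree labeled by figures, and there are countably many such trees. Fix one. Let $J$ be the set of indices $j$ for which $\mathcal P_j$ contains all its leaves, and let $Y=(W_j)_{j\in J}$. Then $H(Y\mid X_A)=0$ at each leaf $A$. By Lemma 1 and Step 1, induction gives $H(Y\mid X_A)=o(k)$ at every vertex $A$ of the tree. At the root, this says that $\#J=H(Y)=o(k)$.

The set of patterns containing all the leaves is both open and closed. Its $\mu$-measure is therefore $\lim\#J/k=0$. A countable union over trees proves (2).

*Step 3: A pattern satisfying (2) yields nonoverlapping ball-convex bodies.*

For $x\in Q'$, let $\mathcal D_x$ consist of the members of $\mathcal D(\mathcal P)$ visible from $x$. This family is closed under finite intersections and does not contain $\emptyset$. Whenever it is nonempty, define

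$$S(x)=\bigcap_{A\in\mathcal D_x}\overline A,\qquad K(x)=\bigcap_{z\in S(x)}B(z,1).$$

By compactness, $S(x)$ is nonempty. It lies in the open unit ball about $x$, so $K(x)$ is a ball-convex body with $x$ in its interior.

Suppose that $y\in Q'$ is interior to $K(x)$. Then $S(x)$ lies in the open unit ball about $y$. By compactness, some $A\in\mathcal D_x$ is also visible from $y$. For any $A'\in\mathcal D_x\cup\mathcal D_y$, the figure $A\cap A'$ then belongs to both $\mathcal D_x$ and $\mathcal D_y$. Hence $S(y)=S(x)$.

For $x\in Q''$ we have $K(x)\subseteq B(x,2)\subseteq Q'$. It follows that two bodies $K(x)$ and $K(x')$ with $x,x'\in Q''$ either coincide or have disjoint interiors. In particular, there are at most countably many distinct ones.

*Step 4: Comparison with latencies.*

Fix $N$. Consider the nonempty figures $A\in\mathcal P$ that are unions of dyadic cubes of side $2^{-N}$. Let $r_N(\mathcal P,x)$ be the minimum of $1$ and the numbers $\sup_{z\in A}\|x-z\|$ for these figures. This function is $1$-Lipschitz in $x$ and depends on finitely many coordinates of $\mathcal P$.

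Suppose that (2) holds, $x\in Q''$ and $r_N(\mathcal P,x)<1$. The minimizing figure then lies in $\mathcal D_x$, so

$$r_N(\mathcal P,x)\ge\max_{z\in S(x)}\|x-z\|=1-\phi_{K(x)}(x).$$

Step 3 and monotone convergence now give

$$\int_{Q''}\chi\big(r_N(\mathcal P,x)\big)\,dx\le V_T(\chi)\quad\text{for $\mu$-almost every }\mathcal P.\tag{3}$$

Let $i$ have depth at least $6$, and put $t=l_j^{(i)}/\lambda^{(i)}$. If $t<1$, the nodes mapped into $B(p(i),t+o(1))$ determine $W_j$. Covering this ball by dyadic cubes gives

$$r_N(\mathcal P_j,p(i))\le t+\sqrt d\,2^{-N}+o(1),$$

uniformly in $i$ and $j$. The same inequality is trivial for $t\ge1$. Therefore

$$\chi(t)\le\chi\big(r_N(\mathcal P_j,p(i))\big)+O(2^{-N})+o(1).$$

Sum over $i$ and $j$, and use the weak convergence of positions and of patterns. By (3), the left side of (1) is at most $V_T(\chi)+O(2^{-N})$. Let $N\to\infty$. ∎

We now prove the proposition. Give the nodes weights $w_i$ that sum to $1$ and are either all equal or proportional to $\lambda^{(i)}$. In both cases $w_i\le\Gamma/n$.

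Fix $T>12$. Let $\epsilon\to0$ so slowly that $(T,\epsilon)$-charts cover $(1-\epsilon)n$ nodes and $F_{\mathcal C}(1+\epsilon)\ge1-\epsilon^2$. At most $\epsilon n/k$ charts have more than $\epsilon k^2$ slow requests, and together they contain $o(n)$ nodes. Discard these charts, the uncovered nodes and the nodes of depth less than $6$. The discarded weight is at most $12d\Gamma/T+o(1)$.

Lemma 2 holds uniformly over the remaining charts, since we may apply it to the worst chart of each network. Each of them retains $(1+o(1))k(T-12)^d/\omega$ nodes, whose weights agree up to a factor $1+o(1)$. Consequently,

$$\limsup\sum_i\frac{w_i}{k}\sum_j\chi\big(l_j^{(i)}/\lambda^{(i)}\big)\le\frac{V_T(\chi)}{(T-12)^d}+\frac{12d\Gamma}{T}.$$

Letting $T\to\infty$ bounds the left side by $V(\chi)$.

For the first assertion, take equal weights and a function $\chi$ equal to $1$ on $[0,t]$ and to $0$ on $[t',\infty)$. For the second, take weights proportional to $\lambda^{(i)}$ and $\chi(s)=(1-s)_+$, and use $s\ge1-\chi(s)$. ∎

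### C. Proof of Proposition 3

**Facts valid in every dimension.** For $s\ge0$, write $K^s=K+sB$ and $K^{-s}=\{x\in K:\phi_K(x)\ge s\}$. Thus $\Phi_d(t)$ measures the total volume of the sets $K^{-(1-t)}$.

Put $\operatorname{rad}(A)=(|A|/\omega)^{1/d}$. For nonempty $A$, the Brunn–Minkowski inequality [14] gives

$$\operatorname{rad}(A+sB)\ge\operatorname{rad}(A)+s.\tag{4}$$

Hence $\operatorname{rad}(K^{-s})\le(\operatorname{rad}(K)-s)_+$. Integrating over $s$ shows that every convex body satisfies

$$\int_K\operatorname{dist}(x,\partial K)\,dx\le\frac{|K|\operatorname{rad}(K)}{d+1}.\tag{5}$$

A ball-convex body has $\operatorname{rad}(K)\le1$. It also has the following known property [8].

**Lemma 3.** If a ball-convex body $K$ lies in a closed half-space, then so does some unit ball containing $K$.

*Proof.* Let $u$ be the outer unit normal of the half-space, and let $x\in K$ maximize $\langle\cdot,u\rangle$. Since $K$ has interior points, its normal cone at $x$ is generated by the active constraints. Thus $u=\sum c_m(x-z_m)$ with $c_m\ge0$, $z_m\in S$ and $\|x-z_m\|=1$. In particular, $\sum c_m\ge1$.

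Every $y\in K$ satisfies $\|y-x\|^2+2\langle y-x,x-z_m\rangle\le0$. Summing with weights $c_m$ gives $\|y-x\|^2+2\langle y-x,u\rangle\le0$. Hence $K\subseteq B(x-u,1)$, and this ball lies in the half-space. ∎

**Enlarging a planar packing.** Now let $d=2$. Let $E$ be the regular hexagon circumscribed about $B$. It has area $\sqrt{12}$ and circumradius $1+h$, where $h=2/\sqrt3-1=0.15470\ldots$ Enlarging discs to this radius is familiar from proofs of Thue's theorem.

Let $\gamma(s)$ be the area of the cap cut from $B(0,1+s)$ by a tangent line of $B$. For $0\le s\le h$,

$$\pi(1+s)^2-6\gamma(s)=|E\cap B(0,1+s)|.\tag{6}$$

In particular, $6\gamma(h)=4\pi/3-\sqrt{12}=0.72468\ldots$

Fix a packing in $Q_T$ and a convex hexagon $\Pi\supseteq[-1,T+1]^2$ of area $T^2+O(T)$. We use a lemma of Fejes Tóth ([9]; see [10, Ch. 3]): *any $N$ convex bodies with disjoint interiors in a convex hexagon can be enclosed, one each, in convex polygons with disjoint interiors and at most $6N$ sides in total.*

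By Lemma 3, each side of the polygon enclosing $K$ cuts off area at most $\gamma(s)$ from $K^s$. Therefore every subfamily $\mathcal L$ of the packing satisfies

$$\Big|\bigcup_{K\in\mathcal L}K^s\Big|\ge\sum_{K\in\mathcal L}\big(|K^s|-6\gamma(s)\big).\tag{7}$$

**The bound on $\Phi_2$.** Put $t_0=0.79$, $\eta=0.21$ and $c=\sqrt{12}/t_0^2$. For each body let $a=\operatorname{rad}(K^{-\eta})\le t_0$, and discard the bodies with $a=0$. Call a body *large* if $a\ge0.165$ and *small* otherwise.

For a large body,

$$|K^h|-6\gamma(h)\ge\pi(a+\eta+h)^2-6\gamma(h)\ge ca^2.$$

The first inequality is (4). For the second, the difference of its two sides is concave in $a$ because $c>\pi$. It vanishes at $a=t_0$ by (6). At $a=0.165$, the two sides are $0.1567\ldots$ and $0.1511\ldots$

For a small body,

$$|K^{-h}|\ge\pi(a+\eta-h)^2\ge ca^2.$$

Here the ratio of the last two expressions decreases in $a$, and at $a=0.165$ they are $0.1524\ldots$ and $0.1511\ldots$

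Up to null sets, the sets $K^{-h}$ of the small bodies are disjoint from one another and from the sets $K^h$ of the large bodies. All of them lie in $\Pi$. Applying (7) to the large bodies gives $\sum ca^2\le|\Pi|$, that is,

$$\sum_K|K^{-\eta}|\le\delta_2t_0^2\,|\Pi|.$$

For $t\le t_0$, (4) and $a\le t_0$ give $\operatorname{rad}(K^{-(1-t)})\le(a-t_0+t)_+\le at/t_0$. Hence $\Phi_2(t)\le\delta_2t^2$.

**The bound on $\Psi_2$.** Polar coordinates give $\int_E\|x\|\,dx=4/3+\ln3$. The definition of $\sigma$ is therefore equivalent to

$$\sqrt{12}\,\sigma=\frac\pi3+\int_{E\setminus B}(\|x\|-1)\,dx.\tag{8}$$

Return to the full packing and put $b=\operatorname{rad}(K)$. This time, call $K$ *large* if $b\ge1/2$ and *small* otherwise. Let $D(x)$ be the distance from $x$ to the union of the large bodies, with $D=\infty$ if there are none. Define the nondecreasing function $\psi$ by $\psi(s)=s$ for $s\le h$ and $\psi(s)=\sigma$ for $s>h$.

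Let $K$ be small. If $K^{-h}$ has positive area, then (5), applied to $K^{-h}$, shows that the mean of $\phi_K$ on it is at most $h+(1/2-h)/3<0.27<\sigma$. Since $\phi_K\le D$ on $K$, in all cases

$$\int_K\phi_K\le\int_K\psi(\phi_K)\le\int_K\psi(D).$$

Write $\bar s=\min(s,h)$. The small bodies together contribute at most

$$\int_{\Pi\cap\{D>0\}}\psi(D)=\sigma\Big(|\Pi|-\sum_{K\text{ large}}|K|\Big)-\int_0^\sigma\big|\{0<D\le\bar s\}\big|\,ds.$$

Bound the last integrand from below by (7) and (4), and bound the contribution of each large body by (5). This gives

$$\sum_K\int_K\phi_K\le\sigma|\Pi|+\sum_{K\text{ large}}g(b),$$

where

$$g(b)=\frac{\pi b^3}{3}-\sigma\pi b^2-\int_0^\sigma\big(2\pi b\bar s+\pi\bar s^2-6\gamma(\bar s)\big)\,ds.$$

By (6) and (8),

$$g(1)=\frac\pi3-\sigma\pi-\int_{E\setminus B}\big(\sigma-(\|x\|-1)\big)\,dx=0.$$

Consequently,

$$g(1/2)=g(1/2)-g(1)=\pi\Big(-\frac7{24}+\frac{3\sigma}4+h\sigma-\frac{h^2}2\Big)<-0.026\,\pi.$$

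On $[1/2,1]$ we have $g''(b)=2\pi(b-\sigma)>0$, so $g\le0$ on this interval. Hence $\Psi_2\le\sigma$. ∎

### D. Proof of Proposition 4

Fix a packing in $Q_T$. The case $t=0$ is trivial, so assume $t>0$.

**Part 1.** If $K^{-(1-t)}$ is nonempty, then $K$ contains a ball of radius $1-t$. Repeating $Q_T$ periodically shows that there are at most $\delta_dT^d/(\omega(1-t)^d)$ such bodies. Each has $|K^{-(1-t)}|\le\omega t^d$.

**Part 2.** For $d\in\{8,24\}$, the results of [12], [13] provide a radial Schwartz function $f$ with

$$\hat f\ge0,\qquad \hat f(0)>0,\qquad f(x)\le0\ \text{ for }\|x\|\ge2,\qquad\omega f(0)/\hat f(0)=\delta_d.$$

Let $t\le1/2$. Let $K_1,\dots,K_N$ be the bodies with $K^{-(1-t)}\ne\emptyset$, where we may assume $N\ge1$. Let $B(z_\alpha,\rho_\alpha)$ be the smallest ball containing the set $S_\alpha$ that defines $K_\alpha$. Then $\rho_\alpha\le t$ and $B(z_\alpha,1-\rho_\alpha)\subseteq K_\alpha$.

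The diameter of $S_\alpha$ is at least $\rho_\alpha$. Thus $K_\alpha^{-(1-t)}$ lies in the intersection of two balls of radius $t$ whose centers are at least $\rho_\alpha$ apart. Passing from one ball to the intersection shortens each chord parallel to the line of centers by at least a fraction $\rho_\alpha/(2t)$. Hence

$$|K_\alpha^{-(1-t)}|\le\omega t^d\big(1-\rho_\alpha/(2t)\big).\tag{9}$$

Repeat the centers $z_\alpha$ with period $T$. They are at least $1$ apart, so each has at most $5^d$ others within distance $2$. Two centers with indices $\alpha,\beta$ are at least $2-\rho_\alpha-\rho_\beta$ apart, so the value of $f$ at their difference is at most $\operatorname{Lip}(f)(\rho_\alpha+\rho_\beta)$. Poisson summation, as in [11], gives

$$\frac{N^2\hat f(0)}{T^d}\le\sum_{\alpha,\beta}\sum_{v\in T\mathbb Z^d}f(z_\alpha-z_\beta+v)\le Nf(0)(1+C\bar\rho).$$

Here $\bar\rho$ is the mean of the $\rho_\alpha$, and $C=2\cdot5^d\operatorname{Lip}(f)/f(0)$. Combining this with (9),

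$$\sum_\alpha|K_\alpha^{-(1-t)}|\le\delta_dt^dT^d(1+C\bar\rho)\big(1-\bar\rho/(2t)\big).$$

The right side is at most $\delta_dt^dT^d$ when $t\le t_d:=\min\{1/2,\,1/(2C)\}$.

**Part 3.** Fix $M\ge1$ and put $s=M/d$. Write $\operatorname{per}$ for perimeter, that is, surface area, and let $\kappa(K)=\operatorname{per}(K)/|K|$.

By the Brunn–Minkowski inequality, $\log|K^r|$ is concave in $r$, for positive and negative $r$ together [14]. Its right derivative at $0$ is $\kappa(K)$. Therefore $|K^r|\le|K|e^{r\kappa(K)}$ for all $r$, and $\operatorname{per}(K^r)\le\kappa(K)|K^r|$ for $r\ge0$.

Integrating over negative $r$ gives $\int_K\phi_K\le|K|/\kappa(K)$. The bodies with $\kappa(K)>Md$ thus contribute at most $T^d/(Md)$. Enumerate the other bodies as $K_1,K_2,\dots$ By (5), they contribute at most their total volume divided by $d+1$. We bound this volume in two parts.

First, let $G_\alpha=K_\alpha\setminus\bigcup_{\beta\ne\alpha}K_\beta^{2s}$. The sets $G_\alpha+sB$ are pairwise disjoint. Since $\operatorname{rad}(G_\alpha)\le1$, inequality (4) gives

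$$\sum_\alpha|G_\alpha|\le(1+s)^{-d}(T+2s)^d.$$

Second, split $K_\alpha\setminus G_\alpha$ into pieces according to the least $\beta\ne\alpha$ for which $K_\beta^{2s}$ contains the point. A hyperplane separates $K_\alpha$ from $K_\beta$. By Lemma 3, they lie in unit balls with centers $y,y'$ such that $\|y-y'\|\ge2$. Every $x$ in the piece therefore satisfies

$$\Big\|x-\frac{y+y'}2\Big\|^2\le\frac{1+(1+2s)^2}{2}-1=2s+2s^2=:\varrho^2.$$

By the isoperimetric inequality, the volume of the piece is at most $\varrho/d$ times its perimeter.

The pieces are disjoint up to null sets, and their boundaries lie on the boundaries of the sets $K_\alpha$ and $K_\alpha^{2s}$. Almost every point of these surfaces counts toward the perimeter of at most two pieces. The total perimeter of the pieces is thus at most

$$2\sum_\alpha\big(\operatorname{per}(K_\alpha)+\operatorname{per}(K_\alpha^{2s})\big)\le4Md\,e^{2M^2}T^d.$$

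Collecting the three contributions and letting $T\to\infty$,

$$(d+1)\Psi_d\le\frac{d+1}{Md}+\Big(1+\frac Md\Big)^{-d}+4\varrho Me^{2M^2}.$$

As $d\to\infty$ we have $\varrho\to0$, so the right side tends to $1/M+e^{-M}$. Since $M$ is arbitrary, the claim follows. ∎

### E. Proof of Proposition 5

Fix a small $\theta>0$. We need integers $T_0$ and $N\ge\sqrt d/\theta$, and a $T_0\mathbb Z^d$-periodic set $\Lambda\subset N^{-1}\mathbb Z^d$ of minimum distance at least $2+2\theta$. Its number $\nu$ of points per unit volume should satisfy

$$\delta_d-O(\theta)\le\nu\omega<1.$$

To obtain it, take a nearly optimal packing of a large cube by balls of radius $1+2\theta$, round the centers to the grid, and repeat periodically.

**The coloring.** Assign to each file $j$ a shift $z_j\in N^{-1}\mathbb Z^d/T_0\mathbb Z^d$, using the shifts as evenly as possible. Each grid point $y$ then belongs to $\Lambda+z_j$ for $k\nu N^{-d}+O(1)$ files $j$.

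Fix a large $T$, and take disjoint $(T,\epsilon)$-charts covering $(1-\epsilon)n$ nodes, with $\epsilon\to0$. Put $D_0=4\Gamma+4$. In each chart, consider the grid cubes $y+[0,1/N)^d$ contained in $[D_0,T-D_0]^d$. Each contains at least $kN^{-d}/\omega-o(k)$ nodes. Since $\nu\omega<1$, we can eventually choose a separate node of the cube for each $j$ with $y\in\Lambda+z_j$. Give that node color $j$. Two nodes of the same color in a chart then have positions at least $2+\theta$ apart.

**The coloring is proper.** Suppose that a colored node $u$ is among the $k$ nearest nodes of $w$. Then $\tau(u,w)\le\Gamma\lambda^{(u)}\le2\Gamma R$. By (C3) and (C1), $w$ belongs to the chart of $u$ and has depth at least $3$. By Remark 1, its $k$ nearest nodes all lie in this chart, with positions within $1+o(1)$ of $p(w)$. No two of them can share a color. The code of Section IV-A is therefore worst-case optimal.

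**Latency.** Let $i$ have depth at least $D_0+2$, and let $t\le1$. At least $\omega N^d(t-3\theta)_+^d$ grid points lie within distance $t-2\theta$ of $p(i)$. The colored nodes in their cubes have distinct colors and are eventually within RTT $t\lambda^{(i)}$ of $i$. Node $i$ therefore obtains at least

$$\big(\delta_dt^d-O(\theta)-o(1)\big)k$$

files by that time, uniformly in $t$. All its normalized latencies are at most $1$. Integrating over $t$ shows that their mean is at most $1-\delta_d/(d+1)+O(\theta)+o(1)$.

The remaining nodes also have normalized latencies at most $1$. They make up a fraction $O(1/T)+o(1)$ of the nodes and of $\sum_i\lambda^{(i)}$. Letting $T\to\infty$ and $\theta\to0$ sufficiently slowly along the sequence proves the proposition. ∎

### F. Proof of Corollary 1

Take the hexagonal lattice with one point per area $(1+\theta)\pi$. Keep its points in $[1,T_0-1]^2$, round them to $N^{-1}\mathbb Z^2$ with $N\ge\sqrt2/\theta$, and repeat with period $T_0$. For large $T_0$, the resulting set $\Lambda$ has $\nu\pi<1$. We can therefore color the nodes as in Appendix E and encode as in Section IV-A, although the coloring need not be proper.

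All normalized latencies are bounded by a constant depending only on $\Gamma$. Indeed, a node with no colored node among its $k$ nearest sees $k$ distinct parities. Any other node is within RTT $O(\Gamma R)$ of a copy of every file.

For a node deep in a chart, the shifts of the files are equidistributed. Its mean normalized latency is therefore at most the mean distance from a point of the plane to $\Lambda$, plus $O(\theta)+o(1)$. As $T_0\to\infty$ and $\theta\to0$, this tends to the mean distance from the center in a regular hexagon of area $\pi$, namely

$$\sqrt{\delta_2}\cdot\frac{4/3+\ln3}{\sqrt{12}}=0.66856\ldots$$

The other nodes contribute $O(1/T)+o(1)$. A diagonal choice of the parameters gives $\limsup\bar L\le0.6686$. The last assertion follows from Theorem III.1, since $0.69335/0.6686>1.037$. ∎
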